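# Resolving and Verification for the Bilinear Saddle Point Problem: Optimal Gap-Dependent Guarantees under Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating a Nash equilibrium (NE) strategy of an $m_1\times m_2$ zero-sum game with bias at most $\varepsilon$, given noisy observations of single entries. Jiang and Zhang (2026) obtained a sample complexity of order $\varepsilon^{-1}\log(1/\varepsilon)$, with a coefficient that depends on a value gap $\delta$ and on two singular-value parameters. We show that $O\big((m_1+m_2)\delta^{-2}\log(1/\varepsilon)\big)+\mathrm{poly}(m_1,m_2,1/\delta)$ samples suffice in expectation, and that the first term is minimax optimal up to a universal constant. A second algorithm never uses more than $O\big(\delta^{-2}(m_1m_2\log(m_1m_2/\varepsilon)+d^3)\big)$ samples, where $d\le\min\{m_1,m_2\}$ is a support size. Both bounds cover degenerate games and non-unique equilibria, and neither involves a singular value. When no lower bound on the gap is known, a budget of $N$ samples gives bias $e^{-N/\omega_N}$ for large $N$ and any prescribed $\omega_N\to\infty$, while an exponential rate on all games is impossible.

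## 1. Introduction

The matrix game $\min_x\max_y x^\top Ay$, with $x$ and $y$ probability vectors, is the basic model of minimax optimization. If $A$ is known, an NE can be found by linear programming or approximated by no-regret dynamics (Freund and Schapire 1999). With noisy bandit feedback, the learner instead pays one sample for each noisy look at an entry. If the opponent does not see these samples, it faces the *mean* $\mathbb E[\bar x]$ of the learned strategy $\bar x$. The bias then controls the loss, as in the following two settings.

**Application 1: Preference learning.** In dueling bandits (Yue et al. 2012), the entries encode the probabilities that one option is preferred to another. An option drawn from $\bar x$ has law $\mathbb E[\bar x]$, which determines its win rate against any fixed rival.

**Application 2: Security games.** A defender runs private simulations and then randomizes over defenses. An attacker who knows the game and the algorithm, but not the simulation outcomes, can exploit only the bias.

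Maiti et al. (2023) proved that making $\bar x$ itself $\varepsilon$-accurate with high probability can cost order $\varepsilon^{-2}$ samples, even in $2\times2$ games. Jiang and Zhang (2026, Theorem 4) showed that small bias is cheaper. Let $m=m_1m_2$. Given an initial sample size tuned to the gap $\delta$, their algorithm attains bias $\varepsilon$ and, with probability $1-O(\varepsilon)$, uses
$$
O\left(\Big(\frac m{\delta^2}+\frac m{\sigma_0^2}\Big)\log\frac m\varepsilon+\frac{d^{15/2}}{\sigma^3\,\varepsilon}\log\frac m\varepsilon\right)\tag{1}
$$
samples. Here $d$ is the size of the identified support, and $\sigma_0,\sigma$ measure the smallest singular values of bordered submatrices of $A$. The gap does not control all these constants. For example, the game with rows $(0,0)$ and $(\frac12,\frac12+t)$ has $\delta\ge\frac12$ and $\sigma_0\le t$ for small $t>0$. This leads to the question

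> *How many samples does bias $\varepsilon$ require in a general matrix game, and does the gap alone control this number?*

### 1.1. Main Results and Contributions

We show that, as $\varepsilon\to0$, the minimax expected sample complexity over games with gap at least $\delta$ is
$$
\Theta\left(\frac{m_1+m_2}{\delta^2}\log\frac1\varepsilon\right).
$$
Compared with (1), the dependence on $\varepsilon$ becomes logarithmic, both $\sigma_0$ and $\sigma$ disappear, and $m_1+m_2$ replaces $m_1m_2$ in the leading term.

In Section 3, we prove that the gap by itself makes the equilibrium equations well conditioned (Theorem 1). In Section 4, we use this to build a resolving algorithm that takes $O((m\log(m/\varepsilon)+d^3)/\delta^2)$ samples on every run (Theorem 2). In Section 5, we reach the optimal leading term by proposing one action and verifying only that action (Theorem 3), and we prove the matching lower bound (Theorem 4). Section 6 treats an unknown gap (Theorem 5).

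These results concern sample complexity, and both algorithms enumerate subsets of actions. Proposition 1 avoids enumeration and keeps the logarithmic dependence on $\varepsilon$, with a larger polynomial coefficient.

### 1.2. Other Related Works

Logarithmic dependence on the error probability is known for identifying a *pure* equilibrium (Zhou et al. 2017, Ito et al. 2025). Zhang (2026) proves polylogarithmic Nash regret in games with non-unique equilibria. That work separates the always-binding columns from the others and keeps slack in the latter, as we also do. It studies cumulative payoff, with a general instance-dependent constant.

Unbiased and nearly unbiased estimators of optimizers are known under regularity or strong convexity assumptions (Blanchet et al. 2019, Asi et al. 2021). Our proposal step is a Bernoulli factory (Keane and O'Brien 1994). Smoothness or good polynomial approximation is known to give such factories finite expected cost: see Holtz et al. (2011) for one coin and Taylor (2026) for several dice. We include a proof of the version we use because we need its dependence on the dimension.

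Greedy row deletion and the two-stage design of identification followed by resolving come from Jiang and Zhang (2026) and Jiang and Ye (2024). Finding a certificate at low confidence and then checking it at high confidence follows Karnin (2016). Theorem 1(b) is an error bound in the sense of Hoffman (1952); the new point is that its constant is $4/\delta$.

## 2. Preliminary

Let $A\in[-1,1]^{m_1\times m_2}$ with $m=m_1m_2\ge2$. A query to $(i,j)$ returns an independent observation in $[-1,1]$ with mean $A_{ij}$. Write $\Delta_I$ for the probability vectors supported on $I$. For nonempty $I\subseteq[m_1]$ and $J\subseteq[m_2]$, define
$$
V(I,J)=\min_{x\in\Delta_I}\max_{y\in\Delta_J}x^\top Ay,\qquad V=V([m_1],[m_2]).
$$
Let $\mathcal X^*$ be the convex set of optimal row strategies. An algorithm outputs $\bar x\in\Delta_{[m_1]}$, and its *bias* is $\operatorname{dist}(\mathbb E[\bar x],\mathcal X^*)$, where dist is the $\ell_1$ distance. The bias bounds both the Euclidean distance used in (1) and the sub-optimality gap of $\mathbb E[\bar x]$.

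A nonempty row set $I$ is *sufficient* if $V(I,[m_2])=V$. The following is Definition 3 of Jiang and Zhang (2026) in our notation.

**Definition 1.** The gap $\delta(A)\in(0,\infty]$ is the largest $\delta$ such that

- **(G1)** every nonempty $I$ that is not sufficient has $V(I,[m_2])\ge V+\delta$;
- **(G2)** for sufficient $I$ and nonempty $J$, either $V(I,J)=V$ or $V(I,J)\le V-\delta$.

Let $\mathcal G_\delta=\{A:\delta(A)\ge\delta\}$. Throughout, $\delta\in(0,1]$ and $\varepsilon\in(0,\frac12]$. Until Section 6, $\delta$ is an input.

**Other notations.** We write $\mathbf 1$ for the all-one vector, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Vector inequalities are coordinatewise. Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are universal. Ties are broken by fixed rules.

### 2.1. Reformulation through Circuits

Fix an inclusion-minimal sufficient set $I$ and let $d=|I|$. Let $G=A_{I,:}-V\mathbf 1\mathbf 1^\top$, with columns $g_j$ and column submatrices $G_J$.

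A *circuit* is a minimal set $J$ with $V(I,J)=V$. Let $J^*$ be the union of all circuits, and let $s=\operatorname{rank}G_{J^*}$. A nonempty union of circuits $K$ is *spanning* if $\operatorname{rank}G_K=s$. For a union of circuits $J$, let $h(J)$ be the largest length $\ell$ of a chain $\emptyset=J_0\subsetneq\dots\subsetneq J_\ell=J$ of unions of circuits.

**Lemma 1.** *Let $A\in\mathcal G_\delta$ and $\mathcal C=\{y\ge0:Gy=0\}$.*

*(a) The supports of vectors in $\mathcal C$ are exactly the unions of circuits.*

*(b) Every $y\ge0$ can be written as $c+y'$ with $c\in\mathcal C$, $y'\ge0$ and $\min_i(Gy')_i\le-\delta\|y'\|_1$.*

*(c) Every union of circuits $J$ has $\operatorname{rank}G_J=|J|-h(J)$.*

*(d) We have $d\le m_2$, and some spanning set has at most $2d$ elements.*

The proof is in Appendix A. Part (c) lets us compute ranks by comparing game values, so no singularity test is needed.

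## 3. Support and Binding Constraint Identification

Given an estimate $\widehat A$ with subgame values $\widehat V(I,J)$ and value $\widehat V$, say that $(I,J)$ *passes* if $|\widehat V(I,J)-\widehat V|\le\delta/2$.

**Algorithm 1 (Identification).**

1. Start from $I=[m_1]$. For $i=1,\dots,m_1$, delete $i$ if $I\setminus\{i\}$ is nonempty and $(I\setminus\{i\},[m_2])$ passes.
2. Treat the minimal sets $J$ for which $(I,J)$ passes as the circuits. Using the formula in Lemma 1(c), compute $J^*$, $s$ and a smallest spanning set $K$.
3. Report failure if $|I|>m_2$ or $|K|>2|I|$. Otherwise return $(I,J^*,K,s)$.

**Lemma 2.** *Let $A\in\mathcal G_\delta$ and $\|\widehat A-A\|_{\max}\le\delta/8$. If $J=[m_2]$ or $I$ is sufficient, then $(I,J)$ passes exactly when $V(I,J)=V$. Hence Algorithm 1 returns a minimal sufficient set, its true $J^*$ and $s$, and a spanning set $K$. Moreover, two games in $\mathcal G_\delta$ within entrywise distance $\delta/8$ have the same sufficient sets, circuits, spanning sets and ranks $s$.*

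### 3.1. Conditioning Guarantee from the Gap

For any spanning set $K$, put $k=|K|$ and
$$
H=\mathrm{Id}_k-\tfrac1k\mathbf 1\mathbf 1^\top,\qquad B=HA_{I,K}^\top=HG_K^\top,\qquad
\mathcal X^\circ=\{x\in\Delta_I:g_j^\top x\le-\delta\ \text{ for all }j\notin J^*\}.
$$
The equation $Bx=0$ says that $x$ equalizes the columns in $K$. It does not involve the unknown value $V$.

**Theorem 1.** *Let $A\in\mathcal G_\delta$.*

*(a) The matrix $B$ has rank $s$. Every $b\in\operatorname{range}B$ with $\|b\|\le\delta/2$ equals $Bx$ for some $x\in\mathcal X^\circ$. In particular, every nonzero singular value of $B$ is at least $\delta/2$.*

*(b) If $x\in\Delta_I$ and $g_j^\top x\le0$ for all $j\notin J^*$, then $\operatorname{dist}(x,\mathcal X^*)\le4\|Bx\|/\delta$.*

Both proofs are deferred to Appendix A. The idea for Theorem 1 is that an unreachable $b$ would have a separating dual vector. Subtracting circuits from this vector preserves the separation, and what remains contradicts (G2).

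## 4. Resolving Based Algorithm

By Theorem 1, a residual $b\in\operatorname{range}B$ can be cancelled by mixing in a strategy with weight $O(\|b\|/\delta)$. The error of this correction is proportional to its weight, so repeated corrections shrink the residual geometrically. Noise outside $\operatorname{range}B$ cannot be cancelled. We discard it with a fixed linear projection, which commutes with expectation.

For $x\in\Delta_I$, let $Y(x,n)$ be the following unbiased estimate of $A_{I,K}^\top x$. For each $j\in K$, draw $n$ independent rows from $x$, query them against $j$, and average. Every call uses fresh samples.

**Algorithm 2 (Geometric resolving).**

1. Form $\widehat A$ from $\lceil128\delta^{-2}\log(16m/\varepsilon)\rceil$ samples per entry and run Algorithm 1. Let
$$\widehat{\mathcal X}=\{x\in\Delta_I:(\widehat A^\top x)_j\le\widehat V-\delta/2\ \text{ for all }j\notin J^*\}.$$
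If Algorithm 1 fails or $\widehat{\mathcal X}$ is empty, output the uniform strategy.
2. Form $\widetilde A_{I,K}$ from $n'=\lceil2^{17}\delta^{-2}(3(d+k)+\log(8/\varepsilon))\rceil$ new samples per entry, and set $\widehat B=H\widetilde A_{I,K}^\top$. Let $\Pi$ be the orthogonal projection onto the span of its top $s$ left singular vectors. Let $u(v)$ minimize $\|\Pi\widehat Bx-v\|$ over $x\in\widehat{\mathcal X}$.
3. Put $T=\lceil\log_2(8/\varepsilon)\rceil$ and $w_0=1$, and write $n_t=\lceil1024k(1+Tw_t)/\delta^2\rceil$. Set $z_1=x_0=u(0)$ and $a_1=\Pi HY(x_0,n_0)$.
4. For $t=1,2,\dots$, set $w_t=4\|a_t\|/\delta$. If $t=T$, or $w_t=0$, or $w_1+\dots+w_t>1$, stop and output $\bar x=z_t$. Otherwise set
$$
\begin{aligned}
x_t&=u(-a_t/w_t),\qquad z_{t+1}=z_t+w_t(x_t-x_0),\\
a_{t+1}&=a_t+w_t\Pi H\big(Y(x_t,n_t)-Y(x_0,n_t)\big).
\end{aligned}
$$

### 4.1. Analysis for the Resolving Procedure

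**Lemma 3.** *Let $A\in\mathcal G_\delta$. Condition on any outcome of lines 1–2 with $\|\widehat A-A\|_{\max}\le\delta/8$ and $\|\widehat B-B\|\le\delta/128$. Then the conditional bias is at most $4\cdot2^{-T}\le\varepsilon/2$.*

The proof, in Appendix B, has three steps. First, the weights contract by a factor of two in $L^2$. Second, their sum exceeds one with probability at most $4^{-T}$, because the batch size grows with the weight. Third, $a_t-\Pi Bz_t$ is a martingale, so a small final residual gives a small bias through Theorem 1(b).

### 4.2. $\delta$-Dependent Sample Complexity

**Theorem 2.** *Algorithm 2 has bias at most $\varepsilon$ on every $A\in\mathcal G_\delta$. On every run and for every matrix, it uses*
$$
O\left(\frac{m\log(m/\varepsilon)+d^3}{\delta^2}\right)
$$
*samples, where $d\le\min\{m_1,m_2\}$ is the size of the returned support (zero if Algorithm 1 fails).*

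Only the first of the three terms in (1) remains. The new term $d^3/\delta^2$ does not grow with $1/\varepsilon$, and it is absorbed once $\log(m/\varepsilon)\ge d$. Listing circuits is the only step that may take exponential time, and extra samples can replace it.

**Proposition 1.** *A variant of Algorithm 2 has bias at most $\varepsilon$ on $\mathcal G_\delta$ and uses $O\big((m\delta^{-4}+m_2^2\delta^{-2})\log(m/\varepsilon)+mm_2\delta^{-2}\big)$ samples. It solves $O(m_1+m_2)$ linear programs and $O(\log(1/\varepsilon))$ convex quadratic programs, and computes one singular value decomposition.*

## 5. Combining Proposal and Verification

Algorithm 2 pays $\log(1/\varepsilon)$ on every entry. To avoid this, call a row *essential* if it belongs to some minimal sufficient set. We first draw a row whose law is exactly right on the essential rows, at a cost independent of $\varepsilon$. High confidence is then needed only to check that this one row is essential.

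**Lemma 4 (Proposal).** *There is a procedure that, on every $A\in\mathcal G_\delta$, uses $\mathrm{poly}(m,1/\delta)$ samples in expectation and returns a row. This row is essential with probability at least $1-1/m$. Conditioned on being essential, its law belongs to $\mathcal X^*$.*

**Lemma 5 (Verification).** *For $A\in\mathcal G_\delta$ and $\eta\in(0,\frac18]$, one can decide whether a given row is essential with error probability at most $2\eta$, using at most $O(m\delta^{-2}\log(m/\eta))$ samples. If the row is essential, the expected number of samples is $O\big(\delta^{-2}(m\log m+(m_1+m_2)\log(1/\eta))\big)$.*

For Lemma 4, Theorem 1 yields an optimal strategy that depends smoothly on $A\in\mathcal G_\delta$. Giving the inessential rows a little mass moves it into the interior of the simplex, where exact simulation is possible. For Lemma 5, three mixed strategies certify that a row is essential, and checking them involves only $O(m_1+m_2)$ means. Full proofs for this section are in Appendix C.

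**Algorithm 3 (Propose and verify).** Draw a row by Lemma 4 and test it by Lemma 5 with $\eta=\varepsilon/8$. If it is accepted, output it as a pure strategy. Otherwise repeat with fresh samples.

**Theorem 3.** *On every $A\in\mathcal G_\delta$, Algorithm 3 has bias at most $\varepsilon$, and its number of samples $N$ satisfies*
$$
\mathbb E[N]\le O\left(\frac{m_1+m_2}{\delta^2}\log\frac1\varepsilon\right)+\mathrm{poly}(m,1/\delta).
$$

**Theorem 4.** *Let $m_1,m_2\ge2$ and $\delta,\varepsilon\le\frac14$. Suppose an algorithm stops almost surely and has bias at most $\varepsilon$, even just in Euclidean distance, on every $A\in\mathcal G_\delta$ with $\pm1$-valued observations. Then on some such game*
$$
\mathbb E[N]\ge\frac{m_1+m_2-2}{43\,\delta^2}\log\frac1\varepsilon .
$$

The two bounds agree up to a universal constant once $\log(1/\varepsilon)\ge\mathrm{poly}(m,1/\delta)$.

### 5.1. Results for the Dual Player

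The column player of $A$ is the row player of $-A^\top$. If both matrices have gap at least $\delta$, running either algorithm on each gives $(\bar x,\bar y)$ whose means are both within $\varepsilon$ of optimal strategies. The sample complexity keeps the same order.

## 6. Unknown Gap Parameter

For $t\in[0,1)$, consider the following games with $\pm1$-valued observations:
$$
A^t=\begin{pmatrix}0&t\\ 1/2&-1/2\end{pmatrix}.
$$

**Theorem 5.** *(a) For any positive sequence $\omega_N\to\infty$, there is an algorithm that is given a sample budget $N$, knows nothing about the gap, and has bias at most $e^{-N/\omega_N}$ on each game for all sufficiently large $N$.*

*(b) If an algorithm with budget $N$ has bias tending to zero on each $A^t$, then its bias on $A^0$ is at least $e^{-o(N)}$.*

The proof is in Appendix D. These games also explain why we take $\delta$ as an input. We have $\delta(A^0)=\frac12$, whereas $\delta(A^t)\le t$ for $t>0$. Suppose a stopping rule estimated the gap within a factor of two with probability at least $2/3$ on every game. On $A^0$, it would report at least $\frac14$ by some fixed time with probability above $\frac12$. By continuity it would do the same on $A^t$ for small $t$, a contradiction. The gap-estimation guarantee of Jiang and Zhang (2026, Section 6) therefore cannot hold for all games. None of our proofs relies on it.

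## 7. Conclusion

The value gap alone controls the cost of low-bias equilibrium estimation, and the optimal leading term is $(m_1+m_2)\delta^{-2}\log(1/\varepsilon)$. We have not determined whether this term can be attained with a deterministic budget or in polynomial time. The best additive term in Theorem 3 is also open.

## Appendix A. Missing Proofs in Sections 2 and 3

### A.1. Proof of Lemma 1

Take an optimal $x^*\in\Delta_I$. Its support is sufficient, so $x^*>0$ on $I$ by minimality. Also $G^\top x^*\le0$.

By the minimax theorem, $V(I,J)=V$ if and only if some $y\in\Delta_J$ has $Gy\ge0$. For such $y$, the inequality $x^{*\top}Gy\le0$ forces $Gy=0$. Thus the circuits are the minimal supports of nonzero vectors in $\mathcal C$.

*Parts (a) and (b).* Let $y\ge0$. While its support contains a circuit, subtract the largest multiple of a corresponding vector of $\mathcal C$ that keeps $y$ nonnegative. Each step shrinks the support. We end with $y=c+y'$, where $c$ is a sum of circuit vectors and the support $J$ of $y'$ contains no circuit. If $y'\ne0$, then (G2) gives
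$$
\min_i(Gy')_i\le(V(I,J)-V)\|y'\|_1\le-\delta\|y'\|_1 .
$$
This proves (b). If $y\in\mathcal C$, then $Gy'=0$, so $y'=0$ and the support of $y$ is a union of circuits. Conversely, any union of circuits is the support of a sum of circuit vectors.

*Part (c).* The pointed polyhedral cone $\mathcal C_J=\{y\in\mathcal C:\operatorname{supp}y\subseteq J\}$ contains a vector that is positive on $J$. Its dimension is therefore $|J|-\operatorname{rank}G_J$. Its faces are obtained by setting coordinates to zero. By (a), they correspond bijectively, preserving inclusion, to the unions of circuits inside $J$. The longest chain of faces of a pointed polyhedral cone has length equal to its dimension.

*Part (d).* Since $\mathcal C\ne\{0\}$, we have $\operatorname{rank}G\le m_2-1$. If $d>m_2$, some $z\ne0$ satisfies $G^\top z=0$ and $\mathbf 1^\top z=0$. Moving from $x^*$ along $z$ then gives an optimal strategy with smaller support, which contradicts minimality.

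If $s=0$, every singleton in $J^*$ is a spanning circuit. Suppose $s\ge1$. The vectors $(g_j)_{j\in J^*}$ have a strictly positive linear dependence, so they positively span their linear span. By Steinitz's theorem (see Davis 1954), a positive spanning set of an $s$-dimensional space has a positive spanning subset $K$ of size at most $2s$. Writing $-\sum_{j\in K}g_j$ as a nonnegative combination of these columns gives a vector in $\mathcal C$ with support $K$. Hence $K$ is spanning, and $|K|\le2s\le2d$. ∎

### A.2. Proof of Lemma 2

Subgame values are 1-Lipschitz in $\|\cdot\|_{\max}$. For the stated pairs, $|\widehat V(I,J)-\widehat V|$ is therefore at most $\delta/4$ if $V(I,J)=V$, and at least $3\delta/4$ otherwise. Supersets of sufficient sets are sufficient, so one pass of deletions ends at a minimal sufficient set. Lemma 1(c,d) gives the other claims about the output. For the last assertion, take $\widehat A$ to be one of the two games; its tests are correct for both. ∎

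### A.3. Proof of Theorem 1

*Part (a).* By Lemma 1(a), there is $c^K>0$ with $G_Kc^K=0$. Every $r\in\operatorname{range}G_K^\top$ is orthogonal to $c^K$. Hence $\max_jr_j\ge0$, and $Hr=0$ implies $r=0$. The latter shows that $\operatorname{rank}B=s$.

Write $b=Hr$ with $r\in\operatorname{range}G_K^\top$. For $j\in K$,
$$
r_j\ge r_j-\max_lr_l=b_j-\max_lb_l\ge-\delta .
$$
Let $D=K\cup([m_2]\setminus J^*)$. Define $\lambda\in\mathbb R^D$ by $\lambda_j=r_j$ on $K$ and $\lambda_j=-\delta$ elsewhere.

Take any $y\in\Delta_D$ and decompose it as $c+y'$ by Lemma 1(b). The support of $c$ lies in $D\cap J^*=K$, so $\lambda^\top c=r^\top c=0$. Therefore
$$
\min_i(Gy)_i=\min_i(Gy')_i\le-\delta\|y'\|_1\le\lambda^\top y'=\lambda^\top y .
$$
By the minimax theorem, some $x\in\Delta_I$ satisfies $G_D^\top x\le\lambda$. In particular, $x\in\mathcal X^\circ$. The vector $G_K^\top x-r$ is nonpositive and orthogonal to $c^K$, so it vanishes. Thus $Bx=b$. Taking $b$ along a left singular vector and using $\|x\|\le1$ gives the singular value bound.

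*Part (b).* If $Bx=0$, then $G_K^\top x=0$. Since $K$ is spanning, $G_{J^*}^\top x=0$, so $x$ is optimal. Otherwise let $\theta=2\|Bx\|/\delta$, and use (a) to choose $x'\in\mathcal X^\circ$ with $Bx'=-Bx/\theta$. The strategy $(x+\theta x')/(1+\theta)$ is optimal by the first case, and its $\ell_1$ distance from $x$ is at most $2\theta$. ∎

## Appendix B. Missing Proofs in Section 4

### B.1. Proof of Lemma 3

All expectations are conditional on lines 1–2. The accuracy of $\widehat A$ gives
$$
\mathcal X^\circ\subseteq\widehat{\mathcal X}\subseteq\{x\in\Delta_I:g_j^\top x\le0\text{ for all }j\notin J^*\}.\tag{2}
$$
Let $\tau\le T$ be the stopping index in line 4. Since $\sum_{1\le t<\tau}w_t\le1$, the output is a convex combination of $x_0,\dots,x_{\tau-1}$. It therefore lies in the convex set $\widehat{\mathcal X}$.

**Step 1: Contraction.** As $B$ has rank $s$, Weyl's inequality gives $\|(\mathrm{Id}-\Pi)\widehat B\|\le\delta/128$. Hence $\|(\mathrm{Id}-\Pi)B\|\le\delta/64$. By Theorem 1(a), each $b\in\operatorname{range}B$ of norm $\delta/2$ equals $Bx$ with $\|x\|\le1$, so $\|b-\Pi b\|\le\|b\|/32$. In particular,
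$$
\|\Pi b\|\ge\|b\|/2\qquad\text{for all }b\in\operatorname{range}B.\tag{3}
$$
Both ranges have dimension $s$, so $\Pi$ maps $\operatorname{range}B$ onto $\operatorname{range}\Pi$. By (3) and Theorem 1(a), every $v\in\operatorname{range}\Pi$ with $\|v\|\le\delta/4$ equals $\Pi Bx$ for some $x\in\mathcal X^\circ$. Comparing $u(v)$ with this $x$ gives $\|\Pi\widehat Bu(v)-v\|\le\delta/128$, and thus
$$
\|\Pi Bu(v)-v\|\le\delta/64.\tag{4}
$$

Let $\xi_0$ be the error of $Y(x_0,n_0)$. For $1\le t<\tau$, let $\xi_t$ be the error of $Y(x_t,n_t)-Y(x_0,n_t)$. Then
$$
a_{t+1}/w_t=(\Pi Bx_t+a_t/w_t)-\Pi Bx_0+\Pi H\xi_t,\qquad a_1=\Pi Bx_0+\Pi H\xi_0 .
$$
Applying (4) with $v=-a_t/w_t$ and with $v=0$ yields
$$
w_{t+1}\le w_t\left(\tfrac18+4\|\xi_t\|/\delta\right)\qquad(0\le t<\tau).\tag{5}
$$
Given the past, each coordinate of $\xi_t$ is centered and sub-Gaussian with variance proxy $2/n_t$, by Hoeffding's lemma. The conditional mean of $\|\xi_t\|^2$ is thus at most $2k/n_t\le\delta^2/512$. Since $\frac18+4/\sqrt{512}<\frac12$, Minkowski's inequality and induction give
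$$
\mathbb E[w_t^2\,\mathbb 1\{t\le\tau\}]\le4^{-t}.\tag{6}
$$
Summing over $t\ge1$ shows that $\mathbb E[w_\tau^2]\le1$.

**Step 2: Bounding the total weight.** Put $Z_t=n_t\|\xi_t\|^2/(8k)$ for $t<\tau$, and $Z_t=0$ otherwise. A centered sub-Gaussian variable $X$ with proxy $v$ satisfies $\mathbb Ee^{X^2/(4v)}\le\sqrt2$. By convexity of the exponential, the conditional mean of $e^{Z_t}$ is at most $\sqrt2$.

Since $n_t\ge1024kTw_t/\delta^2$, inequality (5) implies
$$
w_{t+1}\le\frac{w_t}8+\sqrt{\frac{w_tZ_t}{8T}}\le\frac{3w_t}8+\frac{Z_t}{8T}.
$$
Sum over $0\le t<\tau$ and use $\sum_{0\le t<\tau}w_t\le2$ to get
$$
w_1+\dots+w_\tau\le\frac34+\frac1{8T}\sum_{t=0}^{T-1}Z_t .
$$
So the event $F=\{w_1+\dots+w_\tau>1\}$ requires $\sum_tZ_t>2T$. Markov's inequality gives $\Pr[F]\le2^{T/2}e^{-2T}\le4^{-T}$.

Outside $F$, either $w_\tau=0$ or $\tau=T$. By (6) and the Cauchy–Schwarz inequality,
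$$
\mathbb E[w_\tau]\le2^{-T}+\sqrt{\Pr[F]}\le2^{1-T}.
$$

**Step 3: Bounding the bias.** The process $a_t-\Pi Bz_t$, stopped at $\tau$, is a mean-zero martingale with a bounded horizon. Hence $\Pi B\,\mathbb E[\bar x]=\mathbb E[a_\tau]$. By (3),
$$
\|B\,\mathbb E[\bar x]\|\le2\,\mathbb E\|a_\tau\|=\tfrac\delta2\,\mathbb E[w_\tau]\le\delta2^{-T}.
$$
Since $\mathbb E[\bar x]\in\widehat{\mathcal X}$, the lemma follows from (2) and Theorem 1(b). ∎

### B.2. Proof of Theorem 2

Hoeffding's inequality gives $\|\widehat A-A\|_{\max}\le\delta/8$ with probability at least $1-\varepsilon/8$.

Let $E=\widetilde A_{I,K}-A_{I,K}$. For fixed unit vectors $p$ and $q$, the variable $p^\top Eq$ is sub-Gaussian with proxy $1/n'$. Take $\frac14$-nets of the two unit spheres, of sizes at most $9^d$ and $9^k$. Then $\|E\|$ is at most twice the maximum of $p^\top Eq$ over the nets, so
$$
\Pr[\|E\|>\delta/128]\le9^{d+k}\exp(-n'\delta^2/2^{17})\le\varepsilon/8 .
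$$
Thus Lemma 3 applies with probability at least $1-\varepsilon/4$. Distance to $\mathcal X^*$ is convex and at most $2$ on the simplex, so the bias is at most $\varepsilon/2+2\cdot\varepsilon/4=\varepsilon$.

Line 1 uses $O(m\log(m/\varepsilon)/\delta^2)$ samples. Whenever the algorithm continues, $k\le2d$ and $d^2\le m$. Line 2 then uses $O(d^2(d+\log(1/\varepsilon))/\delta^2)$ samples. Lines 3–4 use at most $2k\sum_{t<\tau}n_t=O(k^2T/\delta^2)$, because $\tau\le T$ and $\sum_{0\le t<\tau}w_t\le2$. ∎

### B.3. Proof of Proposition 1

Find $I$ by line 1 of Algorithm 1, using an estimate $\widehat A$ that has entrywise accuracy $\gamma=\delta^2/64$ with probability at least $1-\varepsilon/8$. Work on this event. Let $P=\{x\in\Delta_I:\widehat A^\top x\le(\widehat V+2\gamma)\mathbf 1\}$. This set contains every optimal $x\in\Delta_I$, and each $x\in P$ satisfies $G^\top x\le4\gamma\mathbf 1$. We claim that
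$$
J^*=\Big\{j:\min_{x\in P}(\widehat A^\top x)_j\ge\widehat V-\delta/2\Big\}.
$$

Theorem 1 with $b=0$ gives an optimal point of $\mathcal X^\circ$. So for $j\notin J^*$, the minimum is at most $\widehat V-\delta+2\gamma<\widehat V-\delta/2$.

For $j\in J^*$, Lemma 1(a) writes $-g_j$ as a nonnegative combination of columns. Lemma 1(b) reduces this to $-g_j=Gy'$ with $y'\ge0$ and $\delta\|y'\|_1\le2$. Every $x\in P$ then has $g_j^\top x\ge-8\gamma/\delta=-\delta/8$. The minimum is thus at least $\widehat V-\delta/8-2\gamma$, which proves the claim.

Now use the spanning set $K=J^*$, and take $s$ to be the number of singular values of $\widehat B$ above $\delta/4$. By Theorem 1(a), this is correct when $\|\widehat B-B\|\le\delta/128$. Report failure if $d>m_2$, or if $P$ or $K$ is empty. The proof of Theorem 2 applies with $k\le m_2$ in place of $k\le2d$ and gives the stated count. ∎

## Appendix C. Missing Proofs in Section 5

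### C.1. Proof of Lemma 4

For a map $f$, let $|f|_r$ be the supremum of the absolute values of all partial derivatives of order at most $r$ of its coordinates.

**Step 1: Local equilibrium maps.** Fix $A_0\in\mathcal G_\delta$, a minimal sufficient set $I$ of $A_0$, and a spanning set $K$. For any matrix $A$, write $B(A)=HA_{I,K}^\top$.

Theorem 1 gives an optimal $x^\circ\in\mathcal X^\circ$ for $A_0$ with $B(A_0)x^\circ=0$. Each $i\in I$ has $x_i^\circ\ge\delta/2$. This is trivial if $d=1$. Otherwise, moving the mass of $i$ to another row of $I$ raises each payoff by at most $2x_i^\circ$, and (G1) applies to $I\setminus\{i\}$.

Let $U$ and $W$ contain the left and right singular vectors for the $s$ nonzero singular values of $B(A_0)$. For $\|A-A_0\|_{\max}\le\rho:=\delta^2/(128m)$, define
$$
\tilde x(A)=x^\circ-W\big(U^\top B(A)W\big)^{-1}U^\top B(A)x^\circ,\qquad x_I(A)=\frac{\tilde x(A)}{\mathbf 1^\top\tilde x(A)},
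$$
with $\tilde x=x^\circ$ if $s=0$. We have $\|B(A)-B(A_0)\|\le\sqrt m\,\rho\le\delta/4$, so the inverse exists and has norm at most $4/\delta$. It follows that
$$
\|\tilde x(A)-x^\circ\|_1\le4m\rho/\delta=\delta/32,\qquad\|x_I(A)-x^\circ\|_1\le\delta/16 .
$$
Thus $x_I(A)\in\Delta_I$, and its coordinates on $I$ are at least $\delta/4$. Moreover $|x_I|_4\le\mathrm{poly}(m,1/\delta)$, since $B(\cdot)$ is linear, the inverse is bounded as above, and the denominator is at least $\frac12$.

Suppose also that $A\in\mathcal G_\delta$. By Lemma 2, the objects $I,J^*,K,s$ are valid for $A$ too, so $B(A)$ has rank $s$. The matrix $U^\top B(A)$ also has rank $s$, so the two have the same kernel. By construction $U^\top B(A)\tilde x(A)=0$, and hence $B(A)x_I(A)=0$. Against any $j\notin J^*$, the payoff of $x_I(A)$ minus the value of $A$ is at most $-\delta+\delta/16+2\rho<0$. Theorem 1(b) shows that $x_I(A)$ is optimal for $A$.

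For each essential row of $A_0$, choose one minimal sufficient set containing it. Let $x(A)$ be the average of the resulting maps, of which there are at most $m_1$. If all rows are essential, put $q_{A_0}(A)=x(A)$. Otherwise let $q_{A_0}(A)$ mix $x(A)$, with weight $1-1/m$, and the uniform law on the inessential rows, with weight $1/m$. All coordinates of $q_{A_0}$ are at least $\gamma:=\delta/(8mm_1)$.

For $A\in\mathcal G_\delta$ within $\rho$ of $A_0$, the essential rows of the two games agree by Lemma 2. Hence $q_{A_0}(A)$ has both distributional properties in the lemma. For fixed $A$, these properties are preserved under mixtures, since $\mathcal X^*$ is convex.

**Step 2: A global map.** Take a finite $\rho/3$-net of $\mathcal G_\delta$, contained in $\mathcal G_\delta$, in the norm $\|\cdot\|_{\max}$. For $Z\in\mathbb R^{m_1\times m_2}$, let $q^Z=q_{A_0}$, where $A_0$ is the first net point within $2\rho/3$ of $Z$. If there is none, let $q^Z$ be the constant uniform law.

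Let $\varphi$ be the product of $m$ copies of a fixed smooth bump density, rescaled to $[-\rho/3,\rho/3]$. Define
$$
q(A)=\int\varphi(A-Z)\,q^Z(A)\,dZ .
$$
Each local map is evaluated only within $\rho$ of its center, and $q\ge\gamma\mathbf 1$. For $|\alpha|\le4$ we have $\int|\partial^\alpha\varphi|=O(\rho^{-4})$, so Leibniz's rule gives $|q|_4\le\mathrm{poly}(m,1/\delta)$. If $A\in\mathcal G_\delta$, every contributing $Z$ has a net point within $2\rho/3$. Thus $q(A)$ has the required properties.

**Step 3: Exact sampling from $q(A)$.** We approximate successive remainders by Bernstein polynomials, in the manner of Keane and O'Brien (1994). Randomized rounding of an observation of entry $e$ gives a coin with mean $p_e=(1+A_e)/2$. Regard $q$ as a function of $p\in[0,1]^m$, and let $M=|q|_4$.

For $n\ge4$, let $\mathcal B_nf(p)=\mathbb Ef(S/n)$, where the $S_e\sim\mathrm{Bin}(n,p_e)$ are independent. Differentiating and writing finite differences as integrals gives, for $|\alpha|\le4$,
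$$
\partial^\alpha\mathcal B_nf(p)=\prod_e\frac{n!}{(n-\alpha_e)!\,n^{\alpha_e}}\cdot\mathbb E[\partial^\alpha f(R)].
$$
Here $nR_e$ is the sum of a $\mathrm{Bin}(n-\alpha_e,p_e)$ variable and $\alpha_e$ uniform variables on $[0,1]$, all independent. The prefactor lies in $[0,1]$ and equals $1-O(1/n)$. Both $|\mathbb E[R_e-p_e]|$ and $\mathbb E[(R_e-p_e)^2]$ are $O(1/n)$. Taylor's theorem therefore gives
$$
|\mathcal B_nf|_4\le|f|_4,\qquad|f-\mathcal B_nf|_r\le O(m^2/n)\,|f|_{r+2}\quad(r=0,2).\tag{7}
$$

Let $N_\ell=4^\ell N_0$, $f_0=q$ and $f_{\ell+1}=f_\ell-\mathcal B_{N_\ell}f_\ell$. Then $|f_\ell|_4\le2^\ell M$. Apply the second bound in (7) once for $\ell=1$ and twice for $\ell\ge2$. This gives $|f_\ell|_0=O(m^4M8^{-\ell}/N_0)$. A choice of $N_0=O(m^4M/\gamma)$ thus ensures $|f_\ell|_0\le\gamma8^{-\ell}$ for all $\ell\ge1$.

Let $\nu$ be the uniform law on rows. Put $\pi_\ell=m_1\gamma8^{-\ell}$ for $\ell\ge1$ and $\pi_0=1-m_1\gamma/7$, so the $\pi_\ell$ sum to one. Define
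$$
Q_0=\frac{q-(1-\pi_0)\nu}{\pi_0},\qquad Q_\ell=\nu+\frac{f_\ell}{\pi_\ell}\quad(\ell\ge1).
$$
These maps are nonnegative. The coordinates of $f_\ell$ sum to zero for $\ell\ge1$, so every $Q_\ell$ takes values in the simplex.

Draw $\ell$ with probability $\pi_\ell$, toss each coin $N_\ell$ times to obtain counts $S$, and draw a row from $Q_\ell(S/N_\ell)$. The law of this row is
$$
\sum_{\ell\ge0}\pi_\ell\,\mathcal B_{N_\ell}Q_\ell(p)=\sum_{\ell\ge0}\big(f_\ell(p)-f_{\ell+1}(p)\big)=q(p).
$$
The expected number of samples is $m\sum_\ell\pi_\ell N_\ell\le2mN_0=\mathrm{poly}(m,1/\delta)$. ∎

### C.2. Proof of Lemma 5

Row $i$ is essential exactly when there is a sufficient set $I\ni i$ such that $I\setminus\{i\}$ is not sufficient. The test has three stages.

*Pilot.* With $O(m\delta^{-2}\log m)$ samples, form an estimate that is entrywise $\delta/16$-accurate with probability at least $1-1/m$. Search for such a set $I$ using the tests of Section 3. If none is found, go to the fallback. Otherwise compute, in the estimated game,

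- an optimal row strategy $x$ for $(I,[m_2])$;
- an optimal column strategy $y$ for the whole game;
- an optimal column strategy $y'$ for $(I\setminus\{i\},[m_2])$.

*Check.* Define
$$
\alpha=\max_j(A^\top x)_j,\qquad\beta=\min_r(Ay)_r,\qquad\beta'=\min_{r\in I\setminus\{i\}}(Ay')_r .
$$
These involve at most $m_2+2m_1$ means, each of which can be sampled with one query. Using $O((m_1+m_2)\delta^{-2}\log(m/\eta))$ fresh samples, estimate all of them within $\delta/16$, with probability at least $1-\eta$. Accept if $\hat\alpha-\hat\beta\le\delta/2$ and $\hat\beta'-\hat\alpha\ge\delta/2$. Otherwise go to the fallback. When $I=\{i\}$, omit $y'$ and the second condition.

*Fallback.* Estimate every entry afresh within $\delta/8$, with probability at least $1-\eta$, and decide by Lemma 2. This takes $O(m\delta^{-2}\log(m/\eta))$ samples.

Whatever the pilot returns, we have
$$
\beta\le V\le V(I,[m_2])\le\alpha,\qquad V(I\setminus\{i\},[m_2])\ge\beta'.
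$$
If the check is accurate and accepts, then $\alpha-\beta\le5\delta/8$ and $\beta'>\alpha$. The first inequality and (G1) make $I$ sufficient. The second shows that $I\setminus\{i\}$ is not. An error thus requires an inaccurate check or an inaccurate fallback, which has probability at most $2\eta$.

If $i$ is essential and the pilot is accurate, a valid $I$ is found, and
$$
\alpha\le V+\delta/8,\qquad\beta\ge V-\delta/8,\qquad\beta'\ge V+7\delta/8 .
$$
An accurate check then accepts. So the fallback is reached with probability at most $1/m+\eta$. Since $\eta\log(1/\eta)\le1$, the expected cost is as stated. ∎

### C.3. Proof of Theorem 3

By Lemma 4, the first essential proposal has its law in $\mathcal X^*$ and arrives after at most two rounds in expectation. The algorithm outputs this proposal unless a test errs in that round or earlier. This has probability at most $2\cdot2\eta$, so the bias is at most $8\eta=\varepsilon$.

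An inessential row is proposed with probability at most $1/m$. Testing such rows therefore contributes only $O(\delta^{-2}\log(m/\varepsilon))$ expected samples per round. By Lemmas 4 and 5, one round satisfies the claimed bound. Rounds are independent, and each accepts with probability at least $(1-1/m)(1-2\eta)\ge3/8$. Wald's identity completes the proof. ∎

### C.4. Proof of Theorem 4

We use Lemma 1 of Kaufmann et al. (2016). For two instances with mutually absolutely continuous observation laws $P_e$ and $P'_e$, and any event $F$ determined at the almost surely finite stopping time,
$$
\sum_e\mathbb E[N_e]\,\mathrm{KL}(P_e,P_e')\ge\mathrm{kl}\big(\Pr[F],{\Pr}'[F]\big).\tag{8}
$$
Here $N_e$ counts the queries to entry $e$, and kl is the binary relative entropy. For $\pm1$ variables with means $a$ and $b$, the divergence is at most $(a-b)^2/(1-b^2)$.

Let $A_{i1}=\delta$ for $i\ge2$, and let all other entries be zero. The value is $0$, and the only optimal strategy is row 1. All subgame values lie in $\{0,\delta\}$, so $A\in\mathcal G_\delta$. Consider the following $m_1+m_2-2$ alternatives.

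- For $i\ge2$, replace row $i$ by $(-\delta,\dots,-\delta)$. The only optimal strategy is row $i$, and all subgame values lie in $\{-\delta,0,\delta\}$.
- For $j\ge2$, replace column $j$ by $(2\delta,\delta,\dots,\delta)^\top$. The worst-case payoff of $x$ is $\delta+\delta x_1$, and all subgame values lie in $\{0,\delta,2\delta\}$.

Each alternative lies in $\mathcal G_\delta$, and all of its optimal strategies have $x_1=0$.

Draw a row from $\bar x$, and let $F$ be the event that it is row 1. Then $\Pr[F]\ge1-\varepsilon$ under $A$, and ${\Pr}'[F]\le\varepsilon$ under each alternative. The right side of (8) is at least $\mathrm{kl}(1-\varepsilon,\varepsilon)\ge\frac14\log(1/\varepsilon)$.

A changed entry has divergence at most $16\delta^2/3$, and each entry is changed in at most two alternatives. Summing (8) over the alternatives gives
$$
\tfrac{32}3\,\delta^2\,\mathbb E[N]\ge\tfrac14(m_1+m_2-2)\log(1/\varepsilon).
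$$
The theorem follows because $128/3<43$. ∎

## Appendix D. Missing Proofs in Section 6

### D.1. Proof of Theorem 5

*Part (a).* We may assume $\omega_N\le N$. Put $\varepsilon_N=e^{-N/\omega_N}$ and
$$
\delta_N^2=C\big(m\log(m/\varepsilon_N)+m^{3/2}\big)/N,
$$
where $C$ is the constant in Theorem 2. If $\delta_N>1$, output the uniform strategy. Otherwise run Algorithm 2 with $(\delta_N,\varepsilon_N)$, which respects the budget on every matrix. Since $\delta_N\to0$, each fixed game eventually lies in $\mathcal G_{\delta_N}$, and then its bias is at most $\varepsilon_N$.

*Part (b).* The unique optimal strategy of $A^t$ has $x_2=t/(1+t)$. Fix $t>0$, and let $a_N$ and $b_N$ be the means of $\bar x_2$ under $A^t$ and $A^0$. Then $a_N\to t/(1+t)$, and the bias on $A^0$ is $2b_N$. Apply (8) to the event that a row drawn from $\bar x$ is row 2:
$$
Nt^2\ge\mathrm{kl}(a_N,b_N)\ge a_N\log(1/b_N)-\log2 .
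$$
Hence $\limsup_NN^{-1}\log(1/b_N)\le t(1+t)$. Letting $t\downarrow0$ proves the claim. ∎
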